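# Markov Chain Variance Estimation without Mixing: Minimax Rates under Span Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance estimation from one trajectory of length $n$ of a Markov chain with $S$ states and rewards in $[-1,1]$. We assume that the solution of the Poisson equation has span at most $H$, and place no restriction on the mixing time or the stationary probabilities. Under this assumption alone, the asymptotic variance cannot be estimated uniformly. What can be estimated is the *path variance*, the average one-step variance of the value function along the observed trajectory. For $S\ge 7$ and $1\le H\le n$, we prove that its minimax mean-squared error (MSE) is, up to universal constants,
$$\min\left\{\frac{S^2H^3}{n},\ \frac{H^{5/2}}{\sqrt n}\right\}.$$
For the asymptotic variance itself, the minimax MSE has the additional term $\min\{HG/n,H^2\}$, where $G\ge H^2$ bounds the span of the solution of a second Poisson equation.

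Given $H$, the $1/n$ rate is attained by a new recursive estimator with $O(1)$ work per step, which combines temporal difference learning with regeneration at every state. A version with $O(\log n)$ work per step attains both minimax rates knowing only $S$ and $n$. When the number of states is unbounded, the $1/n$ rate is impossible even if two known features represent the value function exactly. We also give an error bound along the trajectory of an arbitrary reinforcement learning agent, in terms of its regret.

## 1 Introduction

Let $(X_t)$ be an irreducible Markov chain on $S$ states, and let $f$ be a bounded reward function with stationary mean $\bar f$. The average of $n$ rewards fluctuates around $\bar f$ with variance close to $\kappa/n$. The asymptotic variance $\kappa$ determines the error bars of a simulation, and it is a measure of risk in average reward reinforcement learning (RL).

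Agrawal, Prashanth and Maguluri [1] estimate $\kappa$ by stochastic approximation (SA) and prove a finite sample $O(1/n)$ bound on the MSE. Their sample complexity is proportional to $\Delta_1^{-4}$, where $\Delta_1$ is a contraction parameter that is also needed to set the step sizes. This parameter is at most twice the smallest stationary probability, so a single rare state can make the bound uninformative. They ask for lower bounds in terms of the parameters of the chain, and for estimators with a better dependence on them.

In average reward RL, guarantees based on mixing have been sharpened to guarantees based on the span $H$ of the value function [4, 24]. The span is at most a constant times the mixing time, and it can be arbitrarily smaller. For example, a sampler may switch very rarely between symmetric modes on which $f$ behaves identically. A bound on $H$ suffices to estimate the *mean*, with MSE $O(H/n)$. We ask what it allows for the *variance*.

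One obstruction is immediate. The chain may spend the whole run in a region whose variance differs from that of a region it has not yet reached. We therefore separate the variance accumulated along the observed path from its limit $\kappa$, and determine the minimax rate for both.

### 1.1 Contributions

Throughout, rewards lie in $[-1,1]$, the value function has span at most $H$, and $1\le H\le n$.

1. **A recursive estimator that needs no mixing.** Given $H$, Algorithm 1 estimates the path variance with MSE $O(S^2H^3/n)$ (Theorem 2.1). It uses $O(1)$ operations per step, stores $O(S)$ numbers, and does not need the run length.

2. **Adaptation to the span.** Given only $S$ and $n$, Algorithm 2 has MSE $O(\min\{S^2H^3/n,\,H^{5/2}/\sqrt n\})$, with no logarithmic loss (Theorem 3.1).

3. **Matching lower bounds.** For $S\ge7$, this rate is optimal jointly in $n$, $S$ and $H$. The same algorithm is minimax rate optimal for $\kappa$ under any bound $G\ge H^2$ on the span of a second Poisson solution (Theorem 4.1).

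4. **A separation between tabular and linear value functions.** If the number of states is unbounded, the minimax MSE remains of order $H^{5/2}/\sqrt n$ even with an exact two-dimensional linear representation (Theorem 4.2).

5. **Estimation during learning.** In a finite Markov decision process (MDP), Algorithm 1 estimates the path variance of the *optimal* value function under any history-dependent policy. The additional error is proportional to the policy's regret per step (Theorem 5.1).

### 1.2 Related Literature

| Estimator | Target | Guarantee | Dependence on the chain |
|---|---|---|---|
| Batch means [7, 11] | $\kappa$ | MSE $O(n^{-2/3})$ | Mixing properties |
| Jackknifed batch means [8] | $\kappa$ | MSE $O(\log n/n)$ | Mixing properties |
| Regenerative [13], maximum likelihood [21] | $\kappa$ | CLT at rate $\sqrt n$ | Fixed chain, asymptotic |
| Linear SA [1] | $\kappa$ | MSE $O(1/n)$ | $\Delta_1^{-4}$ and the value function |
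| Algorithm 1 | Path variance | MSE $O(S^2H^3/n)$ | $S,H$ only |
| Algorithm 1 | $\kappa$ | MSE $O((S^2H^3+HG)/n)$ | $S,H,G$ only |

**Poisson equation estimators.** The closest work is [1], from which we take the idea of learning the value function by temporal difference (TD) updates while estimating the variance. Our variance formula is different, and it does not require the value iterates to be close to the value function. Douc, Jacob, Lee and Vats [9] obtain the $\sqrt n$ rate on general state spaces by simulating additional coupled chains, under moment conditions on their meeting times.

**Regeneration.** The regenerative method cuts the trajectory at returns to one state [13], and the semi-regenerative method uses several return states [6]. Banerjee and Alquier [3] give self-normalized finite sample bounds for regenerative processes under conditions on cycle lengths. We use the overlapping cycles of all states and assume nothing about their lengths. Our bookkeeping stores the last exit from each state, as in the pathwise proof of the Markov chain tree theorem [2].

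**Guarantees without global mixing.** Function-specific mixing times give concentration bounds for sample means [19], and transition matrices can be estimated without mixing assumptions under a suitable loss [25]. Span-based guarantees in RL include the variance-dependent regret bounds of [22]. These works do not address minimax estimation of the variance.

**Proof techniques.** Our TD analysis combines the Dirichlet form view of TD [16, 17] with the telescoping argument for online gradient descent [23]. Pathwise analyses of TD go back to [20]. Algorithm 2 uses the penalized maximum of Laurent and Massart [14] and a variant of Lepski's method [15].

### 1.3 Setup and Path Variance

We write $\operatorname{sp}(V)=\sup V-\inf V$, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $|\cdot|_2$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line.

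We observe $X_0,r_1,X_1,\dots,r_n,X_n$, where $(X_t,r_t)$ is adapted to a filtration $(\mathcal F_t)$. The states take at most $S$ values, and $|r_t|\le1$. Set $\bar f_t=t^{-1}\sum_{s\le t}r_s$ and $\bar f_0=0$.

**Assumption 1.** There are $\bar f\in[-1,1]$, $H\ge1$ and a function $V$ with $\operatorname{sp}(V)\le H$ such that
$$D_t:=r_t-\bar f+V(X_t)-V(X_{t-1})\tag{1}$$
satisfies $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$ for all $t$.

For a Markov chain with transition matrix $P$ and $r_t=f(X_{t-1})$, this holds whenever $V$ solves the Poisson equation $V-PV=f-\bar f$ and has span at most $H$. The initial law is arbitrary, and the chain may be periodic or reducible. Note that $|D_t|\le 3H$.

The **path variance** is
$$\bar\kappa_n:=\frac1n\sum_{t=1}^n v_t,\qquad v_t:=\operatorname{Var}(D_t\mid\mathcal F_{t-1}).$$
Summing (1) gives
$$n(\bar f_n-\bar f)=\sum_{t=1}^nD_t+V(X_0)-V(X_n).\tag{2}$$
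Thus $n\bar\kappa_n$ is the predictable variation of the martingale that governs the error of the sample mean. It is the variance term in Freedman's inequality [12] for that martingale.

For an irreducible chain with stationary law $\pi$, we have $v_t=v(X_{t-1})$, where $v=PV^2-(PV)^2$. Moreover, $\kappa=\pi(v)$ [10, Section 21.2]. Let $W$ solve the second Poisson equation
$$W-PW=v-\kappa.\tag{3}$$

**Proposition 1.1.** *For an irreducible chain with $\operatorname{sp}(V)\le H$ and $\operatorname{sp}(W)\le G$, any initial law, and $n\ge H\ge1$,*
$$\mathbb E(\bar\kappa_n-\kappa)^2\le C\min\{HG/n,\ H^2\}.$$

The following lemma supplies the probabilistic estimates for our upper bounds. Put $\Gamma_k:=\sqrt{H(k+H)}$.

**Lemma 1.2.** *Under Assumption 1, let $I$ be a set of $k$ consecutive times, and let $(u_t)$ be adapted with $|u_t|\le1$. Then:*

- (a) $\|\sum_{t\in I}D_t^2\|_8+\|\sum_{t\in I}v_t\|_8\le C\Gamma_k^2$;
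- (b) $\|\sum_{t\in I}u_{t-1}D_t\|_8\le C\Gamma_k$;
- (c) $k\|\bar f_k-\bar f\|_8\le C\Gamma_k$;
- (d) $\|\sum_{t\in I}(D_t^2-v_t)\|_2\le CH\Gamma_k$.

Both results are proved in Appendix A.

## 2 Variance Estimation: Tabular Setting

### 2.1 The Algorithm

If $V$ and $\bar f$ were known, we could average $D_t^2$. TD learning supplies an approximation $\delta_t$ of $D_t$, but averaging $\delta_t^2$ incurs an error that is linear in $\delta_t-D_t$. The expression
$$2\delta_tD_t-\delta_t^2=D_t^2-(\delta_t-D_t)^2$$
has only a quadratic error, but it contains the unknown $D_t$.

Regeneration provides a substitute. Sum the centered rewards from step $t$ until the process returns to $X_{t-1}$. The value function cancels, leaving $D_t$ plus later martingale differences.

These cycles can be very long. However, *at most $S$ of them are open at any time*, one for each state. Each reward therefore receives a weight $z_t$ that is a sum of at most $S$ TD errors, whatever the cycle lengths.

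---

**Algorithm 1: TD with regeneration at every state**

*Input:* a scale $h\ge1$. Set $\alpha_t=\frac16\min\{1,\sqrt{h/t}\}$.

*Initialization:* $V_0\equiv0$, $\ell_0\equiv0$, $z_0=0$.

At step $t$, observe $(X_{t-1},r_t,X_t)$ and put $x=X_{t-1}$. Update $\bar f_t$ and set
$$\begin{aligned}
\delta_t&=r_t-\bar f_{t-1}+V_{t-1}(X_t)-V_{t-1}(x),\\
V_t(x)&=\operatorname{clip}_{[0,h]}\big(V_{t-1}(x)+\alpha_t\delta_t\big),\\
z_t&=z_{t-1}-\ell_{t-1}(x)+\delta_t,\\
\ell_t(x)&=\delta_t.
\end{aligned}$$
All other entries of $V_t$ and $\ell_t$ are unchanged.

*Output at any time $n$:*
$$\hat\kappa_n(h)=\frac1n\sum_{t=1}^n\big[2z_t(r_t-\bar f_n)-\delta_t^2\big].$$

---

Here $\operatorname{clip}_J$ is the projection onto the interval $J$. The output is computed from running sums of $r_t$, $z_tr_t$, $z_t$ and $\delta_t^2$.

### 2.2 Convergence Rates

**Theorem 2.1.** *Under Assumption 1, for every $h\ge H$ and $n\ge1$,*
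$$\mathbb E\big(\hat\kappa_n(h)-\bar\kappa_n\big)^2\le C\,\frac{S^2h^3(n+h)}{n^2}.$$

Combining this with Proposition 1.1 gives a bound for the asymptotic variance.

**Corollary 2.2.** *Under the conditions of Proposition 1.1,*
$$\mathbb E\big(\hat\kappa_n(H)-\kappa\big)^2\le C\,\frac{S^2H^3+HG}{n}.$$

**Remark 2.1 (Comparison with linear SA).** The bound of [1] has order $(1+|V|_2)^2/(\Delta_1^4n)$, where $V\perp\mathbf 1$ and
$$\Delta_1=\min\{u^{T}\operatorname{diag}(\pi)(I-P)u:\ |u|_2=1,\ u\perp\mathbf 1\}.$$
Corollary 2.2 is never worse in order. Testing with the centered indicator of a state gives $\Delta_1\le2\min_x\pi(x)\le2/S$. If $U\perp\mathbf 1$ solves the Poisson equation for $g$, then $\Delta_1|U|_2^2\le|U|_2\,\pi(|g-\pi(g)|)$.

Take $H=\max\{1,\operatorname{sp}(V)\}$. Since $\kappa\le 8H$ (Appendix A), we obtain $H\le C/\Delta_1$ and $\operatorname{sp}(W)\le CH/\Delta_1$. Our bound is therefore at most $CH^2/(\Delta_1^3n)$. It can also remain fixed while $\Delta_1\to0$.

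**Remark 2.2 (One return state is not enough).** Let two states switch with probability $1/n$ per step, and let the rewards be independent fair signs, independent of the states. Then $V=0$ and $\bar\kappa_n=\kappa=1$. With probability bounded away from zero, the path makes exactly one excursion from $X_0$, of length $un$ with $u\in[1/4,1/2]$. Given such a path, the classical regenerative estimate based on $X_0$ is asymptotically distributed as $1-u+u(1-u)Z^2$, with $Z$ standard normal. Its MSE does not tend to zero along this sequence of chains.

### 2.3 Proof of Theorem 2.1

The proof rests on two statements that hold on every path. The first removes the value function from the estimator, and the second bounds the error of the TD increments.

#### Step 1: An exact decomposition

By induction, $z_t=\sum_x\ell_t(x)$. Write $z_t=\delta_t+w_{t-1}$, where
$$w_{t-1}=\sum_{x\ne X_{t-1}}\ell_{t-1}(x)$$
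is $\mathcal F_{t-1}$-measurable. Since $|\delta_t|\le3h$, both $|z_t|$ and $|w_t|$ are at most $3Sh$.

**Lemma 2.3.** *For every $h\ge1$, on every path,*
$$n\hat\kappa_n(h)=\sum_{t=1}^nD_t^2-L_n(h)+N_n(h),\tag{4}$$
*where $L_n(h)=\sum_{t\le n}(\delta_t-D_t)^2$ and*
$$\frac{N_n(h)}2=\sum_{t=1}^nw_{t-1}D_t+(\bar f-\bar f_n)\sum_{t=1}^nz_t-\sum_x\ell_n(x)\big(V(X_n)-V(x)\big).$$
*Under Assumption 1, $\|N_n(h)\|_8\le CSh\Gamma_n$, whether or not $h\ge H$.*

*Proof.* We first show that
$$\sum_{t=1}^nz_t\big(V(X_t)-V(X_{t-1})\big)=\sum_x\ell_n(x)\big(V(X_n)-V(x)\big).\tag{5}$$
Fix $s\le n$ and put $x=X_{s-1}$. Let $s'\ge s$ be the first time with $X_{s'}=x$, possibly infinite. The number $\delta_s$ is a summand of $z_t$ exactly when $s\le t\le s'$.

If $s'<n$, the coefficient of $\delta_s$ on the left of (5) telescopes to $V(X_{s'})-V(x)=0$. Otherwise, $\delta_s=\ell_n(x)$ and its coefficient is $V(X_n)-V(x)$. This proves (5).

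Now substitute
$$r_t-\bar f_n=D_t+(\bar f-\bar f_n)-\big(V(X_t)-V(X_{t-1})\big)$$
into the definition of $\hat\kappa_n(h)$. Using (5) and $z_t=\delta_t+w_{t-1}$ gives (4). The three terms of $N_n(h)$ are bounded by Lemma 1.2(b), Lemma 1.2(c), and $H\le\Gamma_n$, respectively. ∎

#### Step 2: TD learning along an arbitrary path

**Lemma 2.4.** *Suppose $h\ge H$. There is an adapted sequence with $|u_t|\le h$ such that, on every path,*
$$L_n(h)\le C\left(\frac{Sh^2}{\alpha_n}+\sum_{t=1}^n\alpha_t(D_t^2+h)+\Big|\sum_{t=1}^nu_{t-1}D_t\Big|+h\sum_{t=1}^n|\bar f_{t-1}-\bar f|\right).\tag{6}$$

*Proof.* Add a constant to $V$ so that its values lie in $[0,h]$. Define
$$g_t=V_t-V,\qquad u_t=g_t(X_t),\qquad d_t=g_{t-1}(X_t)-u_{t-1},\qquad e_t=\bar f-\bar f_{t-1}.$$
Then $|g_t(x)|\le h$, $|e_t|\le2$ and $\delta_t=D_t+e_t+d_t$.

Clipping cannot increase the distance to $V(x)$, so
$$|g_t|_2^2\le|g_{t-1}|_2^2+2\alpha_t\delta_tu_{t-1}+\alpha_t^2\delta_t^2.$$
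Divide by $\alpha_t$ and sum. The step sizes are nonincreasing and $|g_t|_2^2\le Sh^2$, so
$$-2\sum_t\delta_tu_{t-1}\le\frac{Sh^2}{\alpha_n}+\sum_t\alpha_t\delta_t^2.\tag{7}$$

Next, expanding a square gives
$$d_t^2=-2d_tu_{t-1}+g_{t-1}(X_t)^2-u_{t-1}^2.$$
If $X_t\ne X_{t-1}$, step $t$ does not change the entry at $X_t$, so $g_{t-1}(X_t)=u_t$. If $X_t=X_{t-1}$, then $|\delta_t|\le2$ and this entry changes by at most $2\alpha_t$. In both cases, $g_{t-1}(X_t)^2\le u_t^2+4h\alpha_t$. Summing,
$$\sum_td_t^2\le-2\sum_td_tu_{t-1}+h^2+4h\sum_t\alpha_t.\tag{8}$$

Insert $d_t=\delta_t-D_t-e_t$ on the right of (8) and apply (7). Since $\alpha_t\le1/6$, we have $\alpha_t\delta_t^2\le3\alpha_t(D_t^2+4)+d_t^2/2$. Therefore
$$\frac12\sum_td_t^2\le\frac{Sh^2}{\alpha_n}+h^2+\sum_t\alpha_t(3D_t^2+16h)+2\sum_tu_{t-1}D_t+2h\sum_t|e_t|.$$
The lemma follows from $(\delta_t-D_t)^2\le2d_t^2+4|e_t|$. ∎

#### Step 3: Taking expectations

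Assumption 1 remains true when $H$ is increased, so we may take $H=h$. We bound the four terms of (6) in $L^2$.

- The first term is at most $6Sh\Gamma_n$.
- We have $\sum_{t\le n}\alpha_t\le\Gamma_n$. Summation by parts and Lemma 1.2(a), with $\alpha_{n+1}$ replaced by zero, give
$$\Big\|\sum_t\alpha_tD_t^2\Big\|_2\le Ch\sum_t(\alpha_t-\alpha_{t+1})(t+h)=Ch\Big(\sum_t\alpha_t+h\alpha_1\Big)\le Ch\Gamma_n.$$
- The third term has norm at most $Ch\Gamma_n$, by Lemma 1.2(b).
- We have $\|\bar f_{t-1}-\bar f\|_2\le C\sqrt{h/t}$. This follows from Lemma 1.2(c) if $t-1\ge h$, and from the trivial bound $2$ otherwise. So the fourth term has norm at most $Ch\Gamma_n$.

Hence $\|L_n(h)\|_2\le CSh\Gamma_n$. Lemmas 2.3 and 1.2(d) now give $n\|\hat\kappa_n(h)-\bar\kappa_n\|_2\le CSh\Gamma_n$, which is the theorem. ∎

## 3 Variance Estimation: Unknown Span and Large State Spaces

### 3.1 The Algorithm

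The TD error enters (4) with a negative sign. Apart from the noise $N_n(h)$, a poor choice of $h$ can only lower the estimate. This suggests running several scales and taking a penalized maximum.

For large $S$, we also use batch means. Given $h$, split $\{1,\dots,n\}$ into consecutive batches $I_1,\dots,I_k$ of length $\lceil\sqrt{nh}\rceil$, with the last possibly shorter. Define
$$\check\kappa_n(h)=\frac1n\sum_{i=1}^k\Big(\sum_{t\in I_i}(r_t-\bar f_n)\Big)^2.$$

---

**Algorithm 2: Estimation without a known span**

*Input:* $n$ and $S$. Let $\mathcal H=\{2^j:1\le2^j<2n\}$ and $\rho_h=h^{5/4}n^{-1/4}$.

1. If $S^4\le n$, start from
$$\tilde\kappa_n=\max_{h\in\mathcal H}\big\{\hat\kappa_n(h)-Sh^{3/2}/\sqrt n\big\}.$$
Otherwise, start from $0$.
2. For each $h\in\mathcal H$ with $h\ge n/S^4$, in increasing order, clip the current value to
$$J_h=[\check\kappa_n(h)-\rho_h,\ \check\kappa_n(h)+\rho_h].$$

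*Output:* the final value $\hat\kappa_n^\star$.

---

All the quantities can be accumulated in one pass with $O(\log n)$ operations per step. We allow $S=\infty$, in which case the states are not used.

### 3.2 Convergence Rates

Define
$$R(n,S,H)=\min\left\{\frac{S^2H^3}{n},\ \frac{H^{5/2}}{\sqrt n}\right\}.$$

**Theorem 3.1.** *Under Assumption 1, for every $n\ge H$,*
$$\mathbb E(\hat\kappa_n^\star-\bar\kappa_n)^2\le C\,R(n,S,H).$$

The proof is in Appendix B. The two terms of $R$ are equal at $S=(n/H)^{1/4}$. The next section shows that this change of regime is a property of the estimation problem itself.

## 4 Lower Bounds

Let $\mathcal C(S,H,G)$ be the class of irreducible aperiodic finite chains with at most $S$ states, rewards $r_t=f(X_{t-1})$, and arbitrary initial law, such that
$$|f|\le1,\qquad\operatorname{sp}(V)\le H,\qquad\operatorname{sp}(W)\le G.$$
Taking $S=\infty$ or $G=\infty$ removes the corresponding restriction.

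### 4.1 Minimax Rates

**Theorem 4.1.** *Let $7\le S\le\infty$, $1\le H\le n$ and $H^2\le G\le\infty$. Up to universal constants,*
$$\inf_{\hat\kappa}\ \sup_{\mathcal C(S,H,G)}\mathbb E(\hat\kappa-\bar\kappa_n)^2\asymp R(n,S,H),\tag{9}$$
$$\inf_{\hat\kappa}\ \sup_{\mathcal C(S,H,G)}\mathbb E(\hat\kappa-\kappa)^2\asymp R(n,S,H)+\min\Big\{\frac{HG}n,\ H^2\Big\}.\tag{10}$$
*Algorithm 2 attains both rates. The lower bounds hold even for estimators that are given $f$, $H$ and $G$.*

The upper bounds follow from Theorem 3.1 and Proposition 1.1. The lower bounds are proved in Appendix C. With $G=\infty$, (10) shows that a bound on $H$ alone does not permit uniformly consistent estimation of $\kappa$.

The hard instance for (9) is a walk on $2K+1$ positions whose drift is typically of order $1/K$. Its reward is its centered step. Dividing the drift by $1+\epsilon$ changes the variance by a relative amount of order $\epsilon$, but supplies only $O(\epsilon^2/K^2)$ information per move. The span constraint permits this change as long as $\epsilon K$ stays bounded.

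**Remark 4.1 (Sample complexity).** For root-MSE $\varepsilon\le cH$, the required run length $n\ge H$ for the path variance has order
$$\min\{S^2H^3/\varepsilon^2,\ H^5/\varepsilon^4\}.$$
For $\kappa$, one adds $HG/\varepsilon^2$. When $S\ge(n/H)^{1/4}$, batch means with batch length $\lceil\sqrt{nH}\rceil$ is already minimax rate optimal, by Lemma B.1.

### 4.2 Linear Function Approximation

One might expect to replace $S$ by the number of features when $V$ is linear in known features. The next result rules this out.

Let $\mathcal C_{\rm lin}(H)$ consist of the chains in $\mathcal C(\infty,H,H^2)$ equipped with a feature map $\phi$ into $\mathbb R^2$. We require linearly independent coordinates, $|\phi(x)|_2\le1$, and $V=\theta^T\phi$ for some $|\theta|_2\le H$. The estimator is given $\phi$ and $f$.

**Theorem 4.2.** *For $1\le H\le n$, the minimax MSE over $\mathcal C_{\rm lin}(H)$ has order $H^{5/2}/\sqrt n$, for both $\bar\kappa_n$ and $\kappa$.*

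The proof is in Appendix C. Any $O(1/n)$ bound under linear function approximation, including that of [1], must therefore depend on something beyond the two spans, the dimension, and the norms of the features and coefficients.

## 5 Applications in Reinforcement Learning

Consider a finite MDP with $S$ states. At step $t$, action $A_{t-1}$ produces the reward $r_t=r(X_{t-1},A_{t-1})\in[-1,1]$ and the next state $X_t$.

**Policy evaluation.** Suppose a stationary randomized policy induces an irreducible chain. Then Assumption 1 holds with its state value function, where $\mathcal F_t$ is the history before $A_t$ is drawn. The conditional variance is again a function $v(X_{t-1})$, and $\pi(v)$ is the asymptotic variance of the rewards. Theorems 2.1 and 3.1 apply directly, and the proof of Proposition 1.1 is unchanged. The bounds do not involve the number of actions.

**Estimation during learning.** Suppose instead that the optimality equation
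$$\bar f+V(x)=\max_a\Big\{r(x,a)+\sum_yP(y\mid x,a)V(y)\Big\}$$
has a solution with $\operatorname{sp}(V)\le H$. A solution exists in every weakly communicating MDP [18], and $\bar f\in[-1,1]$ is the optimal average reward.

Let actions be chosen by any history-dependent rule, and include $A_t$ in $\mathcal F_t$. Define $D_t$, $v_t$ and $\bar\kappa_n$ as before, using this optimal $V$. The suboptimality gap and the regret are
$$\mathrm{gap}_t=-\mathbb E[D_t\mid\mathcal F_{t-1}]\ge0,\qquad\mathrm{Reg}_n=\sum_{t=1}^n\mathrm{gap}_t.$$

**Theorem 5.1.** *In this setting, if $1\le H\le h\le n$, then*
$$\|\hat\kappa_n(h)-\bar\kappa_n\|_2\le C\left(\frac{Sh^{3/2}}{\sqrt n}+\frac{h(S+\log n)}n\,\|\mathrm{Reg}_n\|_2\right).$$

The proof is in Appendix D. The estimator does not observe the actions, and it requires no exploration condition or knowledge of an optimal policy.

## 6 Conclusions and Future Work

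For finite chains with bounded rewards and bounded value span, the path variance can be estimated at rate $1/n$ regardless of mixing. The price is a factor $S^2$, which is unavoidable until the rate reaches that of batch means. Passing to the asymptotic variance adds one term, governed by a second span. Several questions remain.

- Our guarantees are optimal in the worst case and up to constants. Can one recursive estimator retain them and also be asymptotically efficient at each fixed chain?
- The bounds allow the path variance to be of order $H$. Sharper rates should be possible when it is much smaller.
- Theorem 5.1 tolerates changing policies but concerns the optimal value function. An actor-critic method with a variance constraint would need to track the value functions of suboptimal policies.

## Appendix A: Proofs for Section 1.3

We use Burkholder's inequality [5]: for martingale differences $\xi_i$ and $p\ge2$,
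$$\Big\|\sum_i\xi_i\Big\|_p\le C_p\Big\|\sum_i\xi_i^2\Big\|_{p/2}^{1/2},$$
where $C_p$ depends only on $p$.

### A.1 Proof of Lemma 1.2

Shift $V$ so that its values lie in $[-H,0]$. Square the identity $V(X_{t-1})+D_t=r_t-\bar f+V(X_t)$ and condition on $\mathcal F_{t-1}$. The cross term on the left vanishes. Since $|r_t-\bar f|\le2$,
$$\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\mathbb E[V(X_t)^2\mid\mathcal F_{t-1}]-V(X_{t-1})^2+8H.\tag{11}$$

Let $Y_t$ be either $D_t^2$ or $v_t$. Then $0\le Y_t\le9H^2$, and telescoping (11) gives, for every $t\in I$,
$$\mathbb E\Big[\sum_{s\in I,\ s\ge t}Y_s\ \Big|\ \mathcal F_t\Big]\le10H^2+8Hk\le10\Gamma_k^2.$$
Bound $(\sum_IY_t)^8$ by $8!\sum_{t_1\le\dots\le t_8}Y_{t_1}\cdots Y_{t_8}$. Apply the last display successively to the sums over $t_8,\dots,t_1$. This gives $\mathbb E(\sum_IY_t)^8\le8!\,(10\Gamma_k^2)^8$, proving (a).

Burkholder's inequality and (a) give (b). Part (c) follows from (b) and (2). For (d), orthogonality of martingale differences bounds the squared norm by
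$$\mathbb E\sum_{t\in I}D_t^4\le9H^2\,\mathbb E\sum_{t\in I}D_t^2\le CH^2\Gamma_k^2.\qquad∎$$

### A.2 Proof of Proposition 1.1

Taking stationary expectations in (11) gives $\kappa\le8H$. Lemma 1.2(a) gives $\|\bar\kappa_n\|_2\le CH$. This proves the bound $CH^2$, so we may assume $G\le Hn$.

Normalize $W$ so that $|W|\le G/2$, and put $D_t'=W(X_t)-PW(X_{t-1})$. By (3),
$$n(\bar\kappa_n-\kappa)=\sum_{t=1}^nD_t'+W(X_0)-W(X_n).$$
The conditional variance of $D_t'$ is the value at $X_{t-1}$ of
$$PW^2-(PW)^2=PW^2-W^2+(v-\kappa)(W+PW)\le PW^2-W^2+G(v+\kappa).$$
Summing expectations gives $\mathbb E(\sum_tD_t')^2\le G^2+CGHn$. The result follows because $G^2\le GHn$. ∎

## Appendix B: Proof of Theorem 3.1

Throughout this appendix, Assumption 1 holds and $n\ge H$. Let $h^*$ be the element of $\mathcal H$ in $[H,2H)$.

### B.1 Batch Means

**Lemma B.1.** *For $H\le h\le2n$, we have $\|\check\kappa_n(h)-\bar\kappa_n\|_4\le CH(h/n)^{1/4}$.*

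*Proof.* The batch length $m=\lceil\sqrt{nh}\rceil$ satisfies $H\le m\le2\sqrt{nh}\le3n$. The number of batches is therefore $k\le4n/m$.

Put $M_i=\sum_{t\in I_i}D_t$. The centered reward sum in batch $i$ is $M_i+\zeta_i$, where $|\zeta_i|\le H+m|\bar f_n-\bar f|$. Lemma 1.2 gives
$$\|M_i\|_8\le C\sqrt{Hm},\qquad\|\zeta_i\|_8\le C\sqrt{Hh}.$$
Now
$$n(\check\kappa_n(h)-\bar\kappa_n)=\sum_i\Big(M_i^2-\sum_{t\in I_i}v_t\Big)+\sum_i(2M_i\zeta_i+\zeta_i^2).$$
The terms of the first sum are martingale differences across batches, each with $L^4$ norm at most $CHm$. By the Burkholder and Minkowski inequalities, this sum has $L^4$ norm at most $C\sqrt k\,Hm$. By Hölder's inequality, the second sum has $L^4$ norm at most $CkH(\sqrt{mh}+h)$. Dividing by $n$ gives
$$\|\check\kappa_n(h)-\bar\kappa_n\|_4\le CH\big(\sqrt{m/n}+\sqrt{h/m}+h/m\big)\le CH(h/n)^{1/4}.\qquad∎$$

### B.2 The Penalized Maximum

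**Lemma B.2.** *For finite $S$, we have $\|\tilde\kappa_n-\bar\kappa_n\|_2\le CSH^{3/2}/\sqrt n$.*

*Proof.* Write $p_h=Sh^{3/2}/\sqrt n$. By (4) and $L_n(h)\ge0$,
$$\hat\kappa_n(h^*)-\bar\kappa_n-p_{h^*}\ \le\ \tilde\kappa_n-\bar\kappa_n\ \le\ \frac1n\sum_t(D_t^2-v_t)+\sum_{h\in\mathcal H}\Big(\frac{N_n(h)}n-p_h\Big)_+.$$
Theorem 2.1 bounds the left side, and Lemma 1.2(d) bounds the first term on the right.

For the remaining sum, Lemma 2.3 gives $\|N_n(h)/n\|_8\le CSh\sqrt{H/n}$. The terms with $h<H$ thus have total $L^2$ norm at most $CSH^{3/2}/\sqrt n$. For $h\ge H$, the inequality $(x-p)_+\le x^4/p^3$ gives
$$\Big\|\Big(\frac{N_n(h)}n-p_h\Big)_+\Big\|_2\le\frac{\|N_n(h)/n\|_8^4}{p_h^3}\le\frac{CSH^2}{\sqrt{hn}}.$$
Summing over dyadic $h\ge H$ completes the proof. ∎

### B.3 Combining the Estimates

Clipping to $J_h$ increases the distance to $\bar\kappa_n$ by at most
$$\operatorname{dist}(\bar\kappa_n,J_h)=\big(|\check\kappa_n(h)-\bar\kappa_n|-\rho_h\big)_+\le\frac{(\check\kappa_n(h)-\bar\kappa_n)^2}{\rho_h}.$$
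By Lemma B.1, for any $h_0\ge H$,
$$\sum_{h\in\mathcal H,\ h\ge h_0}\|\operatorname{dist}(\bar\kappa_n,J_h)\|_2\le CH^2h_0^{-3/4}n^{-1/4}.\tag{12}$$

Suppose first that $H\le n/S^4$, so that $R=S^2H^3/n$. The algorithm starts from $\tilde\kappa_n$, whose error is bounded by Lemma B.2. Take $h_0=n/S^4$ in (12). Since $h_0^{-3/4}\le H^{-1/2}h_0^{-1/4}$, all the clipping steps together add at most $CSH^{3/2}/\sqrt n$ to the $L^2$ error.

Suppose next that $H>n/S^4$, so that $R=H^{5/2}/\sqrt n$. The algorithm then clips to $J_{h^*}$. Immediately afterwards, its $L^2$ error is at most
$$\rho_{h^*}+\|\check\kappa_n(h^*)-\bar\kappa_n\|_2\le CH^{5/4}n^{-1/4}.$$
By (12) with $h_0=H$, the later steps add at most the same order. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

We use the two-point method in a form that allows a random target. Let $\mathbb P_0,\mathbb P_1$ be laws of the trajectory with $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le1/2$. Let $T_0,T_1$ be functions of the trajectory with $T_1-T_0\ge\gamma>0$ everywhere.

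Every estimator satisfies $(\hat\kappa-T_0)^2+(\hat\kappa-T_1)^2\ge\gamma^2/2$. Integrate this against $\min(\mathbb P_0,\mathbb P_1)$, which has mass at least $1/2$ by Pinsker's inequality. We obtain
$$\max_{i=0,1}\mathbb E_i(\hat\kappa-T_i)^2\ge\gamma^2/8.\tag{13}$$

It suffices to construct chains with $|f|\le5$, $\operatorname{sp}(V)\le5H$ and $\operatorname{sp}(W)\le25G$. Dividing $f$ by $5$ then puts them in $\mathcal C(S,H,G)$ and divides both targets by $25$.

### C.1 The Term $R(n,S,H)$

**Construction.** Fix an integer $K\ge1$ and $0\le\epsilon\le1/(2K)$. For $y\in\{-K,\dots,K\}$, define
$$b(y)=-\frac{\operatorname{sign}(y)}{2(K+1-|y|)},\qquad b_\epsilon(y)=\frac{b(y)}{1+\epsilon},\qquad\beta=\frac1{2(1+\epsilon)},\qquad s_\epsilon^2=\beta(1-\beta),$$
where $\operatorname{sign}(0)=0$. Let a step $a\in\{-1,0,1\}$ have law
$$q_\epsilon(\pm1\mid y)=\frac{s_\epsilon^2+b_\epsilon(y)^2\pm b_\epsilon(y)}2,\qquad q_\epsilon(0\mid y)=1-s_\epsilon^2-b_\epsilon(y)^2.$$
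Its mean is $b_\epsilon(y)$ and its variance is $s_\epsilon^2$.

The probability of a step away from the origin is $(\beta-|b_\epsilon|)(1-\beta-|b_\epsilon|)/2$. It vanishes at $|y|=K$, where $|b_\epsilon|=\beta$. Elsewhere $|b_\epsilon|\le\beta/2$. Since $1/3\le\beta\le1/2$, every step other than the two that leave the interval has probability at least $1/48$.

The states of the chain are the $6K+1$ allowed pairs $(y,a)$. With probability $1-1/H$, the chain stays put. With probability $1/H$, it makes a *move*: it sets $y'=y+a$ and draws $a'\sim q_\epsilon(\cdot\mid y')$. This chain is irreducible and aperiodic. Its reward is
$$f(y,a)=a-b(y),$$
which does not depend on $\epsilon$ and satisfies $|f|\le5/4$.

**The value function.** Put
$$V_\epsilon(y,a)=H\big[f(y,a)+\epsilon(y+a)\big].\tag{14}$$
After a move, its value is $H[(1+\epsilon)a'-b(y')+\epsilon y']$. This has mean $H\epsilon y'=V_\epsilon(y,a)-Hf(y,a)$ and variance $H^2(1+\epsilon)^2s_\epsilon^2=H^2(1+2\epsilon)/4$.

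It follows that $V_\epsilon-PV_\epsilon=f$, so $\bar f=0$. Also, $\operatorname{sp}(V_\epsilon)\le H(5/2+2\epsilon K)\le5H$. Conditioning on whether a move occurs gives the one-step variance
$$v_\epsilon=\frac{H(1+2\epsilon)}4+(H-1)f^2.\tag{15}$$

**Separation of the targets.** By (15), the path variances for parameters $\epsilon$ and $0$ differ by exactly $H\epsilon/2$ on every trajectory. Moreover,
$$\psi(y):=\sum_aq_\epsilon(a\mid y)f(y,a)^2=\frac14+\Big(\frac\epsilon{1+\epsilon}\Big)^2\Big(b(y)^2-\frac14\Big)\in\Big[\frac{1-\epsilon^2}4,\frac14\Big].$$
The stationary law has the form $\mu_\epsilon(y)q_\epsilon(a\mid y)$, where $\mu_\epsilon$ is stationary for the walk of positions. Hence the asymptotic variances differ by at least $H\epsilon/2-H\epsilon^2/4\ge H\epsilon/4$.

**The second span.** Away from the origin, the walk of positions has inward drift at least $1/(3K)$. By optional stopping, its expected hitting time of the origin is at most $3K^2$.

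Let $U$ solve the Poisson equation for $\psi$ under this walk, with $U(0)=0$. Then $U(y)$ is the expected sum of $\psi-\mu_\epsilon(\psi)$ before hitting the origin. Thus $|U|\le3\epsilon^2K^2/4\le1$. Substitution shows that
$$W(y,a)=H(H-1)\big[f(y,a)^2+U(y+a)\big]$$
solves (3). Its span is at most $4H^2\le4G$.

**Information.** Take $\epsilon=0$, and write $k=K+1-|y|$. For $y\ne0$, the inward and outward probabilities are $(k+1)^2/(8k^2)$ and $(k-1)^2/(8k^2)$. At the origin, each direction has probability $1/8$.

Detailed balance gives $\mu_0$ the unnormalized weights $k^4$ for $y\ne0$, and $K^2(K+1)^2$ at the origin. Therefore
$$\mu_0(b^2)\le\frac{\sum_{k\le K}k^2}{4\sum_{k\le K}k^4}\le\frac5{4K^2}.$$
The definition of $q_\epsilon$ gives $|q_\epsilon(a\mid y)-q_0(a\mid y)|\le\epsilon^2/4+\epsilon|b(y)|$. Bounding relative entropy by the chi-squared divergence,
$$\mathrm{KL}\big(q_0(\cdot\mid y)\,\|\,q_\epsilon(\cdot\mid y)\big)\le144\big(\epsilon^2/4+\epsilon|b(y)|\big)^2.$$

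Start both chains from the stationary law for $\epsilon=0$, under which $y+a$ has law $\mu_0$. The chain rule, convexity of relative entropy, and $\epsilon\le1/(2K)$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\le C\,\frac{n\epsilon^2}{HK^2}.$$

**Choice of parameters.** Take
$$K=\min\big\{\lfloor(S-1)/6\rfloor,\ \lfloor(n/H)^{1/4}\rfloor\big\},\qquad\epsilon=c_0K\sqrt{H/n}.$$
For a sufficiently small universal $c_0\le1/2$, we have $\epsilon K\le1/2$ and relative entropy at most $1/2$. By (13), the minimax MSE for either target is at least
$$cH^2\epsilon^2\ge cK^2H^3/n\ge cR(n,S,H).$$
This proves (9) and gives the first term in (10).

### C.2 The Term $\min\{HG/n,H^2\}$

Use the states $\{-1,0,1\}$ and the reward $f(x)=x$. Again, a move occurs with probability $1/H$. A move from $\pm1$ leads to $0$ with probability $\lambda$, and otherwise to a uniform sign. A move from $0$ leads to a uniform sign with probability $\lambda'$, and otherwise to $0$. Choose
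$$\lambda=\frac14\max\Big\{\frac{H^2}G,\frac Hn\Big\}\le\frac14,\qquad\epsilon^2=\frac H{4n\lambda}\le1.$$
We compare $\lambda'=\lambda$ with $\lambda'=(1+\epsilon)\lambda$.

In both chains, $Pf=(1-1/H)f$, so $V=Hf$. Direct calculation gives
$$v(\pm1)=2H-1-\lambda H,\qquad v(0)=\lambda'H,\qquad\kappa=(2H-1)\frac{\lambda'}{\lambda+\lambda'}.$$
Equation (3) is solved by
$$W=\frac{H\,(v(1)-v(0))}{\lambda+\lambda'}\,f^2,$$
whose span is at most $H^2/\lambda\le4G$.

The two values of $\kappa$ differ by at least $H\epsilon/6$. From a common initial law, convexity and the chi-squared bound give relative entropy at most $(n/H)\,2\lambda\epsilon^2=1/2$. By (13), the minimax MSE is at least
$$cH^2\epsilon^2=c\min\{HG/n,H^2\}.$$
Together with Section C.1, this proves (10). ∎

### C.3 Proof of Theorem 4.2

Use the construction of Section C.1 with $K=\lfloor(n/H)^{1/4}\rfloor$, and the features
$$\phi(y,a)=\Big(\frac{a-b(y)}2,\ \frac{y+a}{2K}\Big).$$
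They do not depend on $\epsilon$, and $|\phi|_2\le1$. Evaluating them at $(0,1)$ and $(1,-1)$ shows that the two coordinates are linearly independent.

By (14), $V_\epsilon=\theta^T\phi$ with $\theta=(2H,2H\epsilon K)$. After the rewards are divided by $5$, the coefficient vector has norm at most $H$. Both chains therefore belong to $\mathcal C_{\rm lin}(H)$, which gives the lower bound. The upper bound follows from Theorem 3.1 with $S=\infty$ and Proposition 1.1 with $G=H^2$. ∎

## Appendix D: Proof of Theorem 5.1

Take $H=h$ and write $\mathcal R=\|\mathrm{Reg}_n\|_2$. Inequality (11) remains valid. Indeed, with $V\le0$, the omitted cross term is $-2V(X_{t-1})\,\mathrm{gap}_t\ge0$. Since $v_t\le\mathbb E[D_t^2\mid\mathcal F_{t-1}]$, Lemma 1.2(a) holds with the same proof.

The variables $D_t+\mathrm{gap}_t$ are martingale differences with conditional variances $v_t$. Thus, for $k\le n$ and adapted $|u_t|\le1$,
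$$\Big\|\sum_{t\le k}u_{t-1}D_t\Big\|_2\le C\Gamma_k+\mathcal R,\qquad k\|\bar f_k-\bar f\|_2\le C\Gamma_k+\mathcal R.$$
Using the trivial bound $|\bar f_k-\bar f|\le2$ for $k<h$, we get
$$\sum_{t\le n}\|\bar f_{t-1}-\bar f\|_2\le C\Gamma_n+(1+\log n)\mathcal R.$$
Also, $\mathbb E[D_t^2\mid\mathcal F_{t-1}]=v_t+\mathrm{gap}_t^2$ and $\mathrm{gap}_t\le3h$. The proof of Lemma 1.2(d) therefore gives
$$\Big\|\sum_{t\le n}(D_t^2-v_t)\Big\|_2\le Ch(\Gamma_n+\mathcal R).$$

Statements (4) and (6) hold on every path. Inserting the bounds above, as in Step 3 of Section 2.3, yields
$$\|N_n(h)\|_2\le CSh(\Gamma_n+\mathcal R),\qquad\|L_n(h)\|_2\le CSh\Gamma_n+Ch(1+\log n)\mathcal R.$$
The theorem follows from (4) and $\Gamma_n\le\sqrt{2hn}$. ∎
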